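# TIGHTNESS OF QUADRATIC CERTIFICATES FOR TIME-VARYING INTERVAL UNCERTAIN LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the exact stability margin of a continuous-time linear system under time-varying box uncertainty with the lower bound given by the matrix cube semidefinite program. For $n$ states and $L$ basic perturbations of rank one, and in particular for interval matrices, the ratio of the two is at most $O(1)\min(L,n^2)\,n^{13}$, whatever the entries and time scales of the system. A polynomial loss is unavoidable. There are interval matrices for which even the best quadratic Lyapunov function loses a factor of order at least $(n/\log n)^3$, and two uncertain entries suffice to lose $n^{3/2}$. With one perturbation of rank two, the loss can be infinite for $n=4$. We derive consequences for linear state feedback and for nonexpansive systems with an uncertain state matrix. The exact exponent of $n$ is not determined.

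**Key words.** interval matrices, time-varying uncertainty, quadratic stability, matrix cube theorem, dissipativity

**AMS subject classifications.** 93D09, 93D30, 90C22

## 1. Introduction and motivation

Consider the uncertain system

$$\dot x=\Big(A+\sum_{\ell=1}^L\delta_\ell(t)\,dA_\ell\Big)x,\qquad x\in\mathbf R^n,\quad |\delta_\ell(t)|\le\rho,\tag{1}$$

where $A$ is Hurwitz and the $\delta_\ell$ are arbitrary real measurable functions. For an *interval matrix*, each $dA_\ell$ has a single nonzero entry, and these entries are in distinct positions. The quantity of interest is the supremum $\rho^*$ of the levels $\rho$ at which (1) is stable.

Barb, Ben-Tal, and Nemirovski [2], following [3], approach questions of this type in two steps. They ask for a quadratic certificate common to all instances, and then replace this intractable requirement by a semidefinite program, whose value we call $\hat\rho$. For interval matrices the second step costs at most a factor $\pi/2$. The cost of the first step is assessed in [2, section 5] only by experiment. This leaves the following question.

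(?) *Does $\hat\rho$ approximate the true margin $\rho^*$ within a factor depending only on the size of the system? If so, how fast does the factor grow?*

We prove that for rank-one perturbations such a factor exists and is polynomial in $n$. We also prove that it is at least nearly cubic, and that the rank assumption cannot be dropped.

Several earlier results bear on (?). Stable systems (1) need not have a quadratic Lyapunov function [6]. The scaled small-gain test, which is equivalent to the semidefinite program, is exact when the multiplications by $\delta_\ell(t)$ are replaced by operators with memory [11, 15], but that is a much larger class of perturbations. For $L=1$, Megretski [10] asked whether the circle criterion is tight within an absolute constant. He proposed a statement about circulant matrices that would imply this, and the statement was disproved [10, 14]. John's ellipsoid gives a factor $\sqrt n$ for the joint spectral radius [1]. That estimate shrinks the nominal matrix along with the perturbations, so it gives no bound on $\rho^*/\hat\rho$.

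The closest result is static. Rump [13] proved that the componentwise distance of a matrix to singularity is within a factor $(3+2\sqrt2)n$ of an explicit lower bound. We borrow his idea of estimating products along cycles. We know of no earlier bound on $\rho^*/\hat\rho$ for interval matrices that depends on $n$ alone.

The main difficulty is that the parameters may interact on many widely separated time scales. We show that two parameters can imitate a single parameter with a delay, at a cost polynomial in $n$ and with no change of the state space or the Lyapunov norm. A cycle of parameters can then be contracted, starting from its fastest links.

Section 2 collects known facts, and section 3 states the results. Section 4 proves the upper bound. Section 5 constructs the examples.

We write $O(1)$ for positive absolute constants, and $a\lesssim b$ for $a\le O(1)b$.

## 2. Stability margins

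We call (1) *stable at level $\rho$* if $|x(t)|\le Ke^{-\lambda t}|x(0)|$ for all trajectories, with common $K,\lambda>0$. The *quadratic margin* $\rho_q$ is the supremum of the levels at which all instances $A'$ share a matrix $Z\succ0$ with $A'^TZ+ZA'\prec0$. The *matrix cube bound* $\hat\rho$ is the supremum of the levels at which the system

$$Z\succ0,\qquad X_\ell\succeq\pm(dA_\ell^TZ+Z\,dA_\ell),\qquad A^TZ+ZA+\rho\sum_\ell X_\ell\prec0\tag{2}$$

is solvable. Clearly $0<\hat\rho\le\rho_q\le\rho^*$.

In the *rank-one case* $dA_\ell=b_\ell c_\ell^T\ne0$, let $G(s)$ be the $L\times L$ matrix with entries $c_i^T(sI-A)^{-1}b_j$. We use the following facts.

- **F.1.** For nonzero vectors $a,b$, one has $X\succeq\pm(ab^T+ba^T)$ if and only if $X\succeq\lambda aa^T+\lambda^{-1}bb^T$ for some $\lambda>0$ [2, Lemma 4.6]. Hence, by the bounded real lemma [5], in the rank-one case (2) is solvable if and only if $\|DGD^{-1}\|_\infty<1/\rho$ for some positive diagonal $D$.
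- **F.2.** In the rank-one case, $\rho_q\le\frac\pi2\hat\rho$ [3].
- **F.3.** If a stable, strictly proper system with $n$ states has an impulse response of spectral norm at most $K/t$, then its $H_\infty$ norm is at most $2\pi nK$. Indeed, its Hankel norm is at most $\pi K$ by Hilbert's inequality, and the $H_\infty$ norm is at most twice the sum of the Hankel singular values [8].
- **F.4.** If (1) is stable at level $\rho$, then $V(x)=\sup\{|x(t)|:t\ge0,\ x(0)=x\}$, the supremum being over all trajectories, is a norm that is nonincreasing along all trajectories (cf. [12]).

## 3. Tightness under time-varying uncertainty

### 3.1. Stability analysis

**THEOREM 3.1.** *If all $dA_\ell$ have rank one, then*

$$\hat\rho\le\rho^*\le O(1)\min(L,n^2)\,n^{13}\,\hat\rho .$$

**THEOREM 3.2.** *For all integers $k,N\ge2$ and odd $m\ge1$, there is an interval matrix of size at most $k(3m+4N)$, with $km$ uncertain entries, such that*

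$$\rho^*\ge1,\qquad \rho_q\lesssim \frac1{m\,N^{2-1/k}}.$$

Adding decoupled stable states changes none of the margins. For large $n$, the choice $k=2$, $m=1$ therefore gives $\rho^*/\rho_q\gtrsim n^{3/2}$ with two uncertain entries. The choice $k=\lceil\log n\rceil$, with $m$ and $N$ of order $n/k$, gives $\rho^*/\rho_q\gtrsim(n/\log n)^3$.

**THEOREM 3.3.** *There is a system (1) with $n=4$, $L=1$, and $dA_1$ of rank two, for which $\rho^*=\infty$ and $\rho_q<\infty$.*

### 3.2. Feedback design

Let $\dot x=A(t)x+B(t)u$ have box uncertainty with rank-one basic perturbations $[dA_\ell,\ dB_\ell]$. Under a feedback $u=Fx$, the closed-loop perturbations have rank at most one. After congruence by $Z^{-1}$, system (2) is linear in $Z^{-1}$, $FZ^{-1}$, and $Z^{-1}X_\ell Z^{-1}$. By Theorem 3.1, one generalized eigenvalue problem thus approximates the best *true* margin attainable by linear static state feedback within a factor $O(1)n^{15}$.

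### 3.3. Nonexpansive systems

**COROLLARY 3.4.** *Let the $dA_\ell$ have rank one, and let (1) be stable at level $\rho>0$. Add an input term $Bu$ and an output $y=Cx$, with $B,C$ certain. Suppose that $\int_0^T|y|^2\le\int_0^T|u|^2$ for all $T$ and all trajectories of level $\rho$ with $x(0)=0$. Then for every $\epsilon\in(0,1]$ there are $r\gtrsim\epsilon^2n^{-32}\rho$, $Z\succ0$, and $X_\ell\succeq\pm(dA_\ell^TZ+Z\,dA_\ell)$ such that*

$$A^TZ+ZA+C^TC+(1+\epsilon)^{-2}ZBB^TZ+r\sum_\ell X_\ell\prec0 .$$

Thus $x^TZx$ is a common storage function at level $r$ for the supply $(1+\epsilon)^2|u|^2-|y|^2$, although no quadratic storage function was assumed to exist.

## 4. Building a quadratic certificate

Rescaling the $dA_\ell$, we assume that (1) is stable at level 1, and we bound $\hat\rho$ from below. Fix the norm $V$ from F.4. A *contraction* is a matrix of operator norm at most 1 with respect to $V$. Every $e^{tA}$ with $t\ge0$ is a contraction.

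### 4.1. Channels

For $b,c\in\mathbf R^n$ and $M\ge0$, put $g(t)=c^Te^{tA}b$. Let $h(t)=g(t-M)$ for $t\ge M$, and $h(t)=0$ for $t<M$.

**DEFINITION 4.1.** *The triple $(b,c,M)$ is a* channel *if $M|g(t)|\le1$ for all $t\ge0$ and the following holds. For every $x$, every $T\ge0$, and every bounded measurable $u$ supported in $[0,T]$ such that*

$$|u(s)|\le|c^Te^{sA}x+(h*u)(s)|,\qquad 0\le s\le T,$$

*one has*

$$V\Big(e^{(T+M)A}x+\int_0^Te^{(T-s)A}b\,u(s)\,ds\Big)\le V(x).\tag{3}$$

In words, $V$ tolerates any time-varying gain of modulus at most 1 from $c^Tx$ to $b$, delivered with delay $M$. If $A\pm bc^T$ are instances of level 1, then $(b,c,0)$ is a channel.

**LEMMA 4.2.** *Let $M>0$, and let $e^{MA}\pm bc^T$ be contractions. Then $|c^Te^{tA}b|\le1$ for all $t\ge0$, and $(b/(4M),c,M)$ is a channel.*

*Proof.* The matrix $E=bc^T$ is half the difference of two contractions. So $Ee^{tA}$ is a contraction, and its eigenvalue $c^Te^{tA}b$ has modulus at most 1.

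Put $a=1/(4M)$. Write $u$ as $\delta(s)$ times the function bounding it in Definition 4.1, where $|\delta|\le1$. Let $\Omega_k(T)$ be the set of $(s_1,\dots,s_k)\in[0,T]^k$ with $s_{i+1}\ge s_i+M$. By successive substitution, the vector in (3) is the finite sum

$$\sum_{k\ge0}a^k\int_{\Omega_k(T)}e^{(T-s_k)A}\,\delta(s_k)E\;e^{(s_k-s_{k-1}-M)A}\cdots\delta(s_1)E\;e^{s_1A}x\,ds,$$

whose term $k=0$ is $e^{(T+M)A}x$.

Substitute $\delta(s)E=K(s)-e^{MA}$, where $K(s)$ is a contraction. Group the terms by the points $r_1<\dots<r_j$ at which $K$ is chosen. Each group is a product of contractions applied to $x$, with scalar weight

$$a^j\,w(r_1-M)\prod_{i<j}w(r_{i+1}-r_i-2M)\;w(T-r_j-M),$$

or $w(T)$ if $j=0$. Here $w(l)=\sum_k(-a)^k\operatorname{vol}\Omega_k(l)$. Thus $w=1$ on $(-\infty,0]$, and $w'(l)=-aw(l-M)$ for $l>0$.

We claim that $w(l-M)<2w(l)$ for all $l$. Before a first failure at $l_0$, we would have $w>0$ and $w'/w\ge-2a$. This gives $w(l_0)\ge e^{-1/2}w(l_0-M)$, a contradiction. Hence all weights are positive. Their total mass is 1, as the same expansion shows when $A=0$ and $E=0$. Now (3) follows from the convexity of $V$. □

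The positivity of $w$ is a one-dimensional continuous form of Shearer's criterion [16].

### 4.2. Exponential polynomials

A real exponential polynomial has *order at most $N$* if its translates span a space of dimension at most $N$. The functions $f^Te^{\pm tA}x$ have order at most $n$. The order of a product is at most the product of the orders. The next lemma is a Nikolskii inequality of the kind proved in [4].

**LEMMA 4.3.** *If $q$ has order at most $N$, $\tau>0$, and $r\in(0,1]\cup\{2\}$, then $\tau|q(0)|^r\le N\int_{-\tau}^{\tau}|q|^r$.*

*Proof.* Let $q_i$ be a basis of the span of the translates, orthonormal in $L_2[0,\tau]$. For $s\in[0,\tau]$, evaluate $q(\cdot-s)$ at $s$. This gives $q(0)^2\le\sum_iq_i(s)^2\int_{-\tau}^\tau q^2$. Integration over $s$ settles the case $r=2$.

For $r\le1$, choose points $s_j\in[0,\tau]$ maximizing $|\det(q_i(s_j))|$. By Cramer's rule, evaluation at any $s\in[0,\tau]$ is a combination of the evaluations at the $s_j$ with coefficients in $[-1,1]$. Hence $|q(0)|^r\le\sum_j|q(s_j-s)|^r$. Integrate over $s$. □

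**LEMMA 4.4.** *Let $p,q$ have order at most $n$, with $|p|\le1$ on $[-\tau,\tau]$, and let $m\in\{1,2\}$. There are $\eta,Y>0$ such that the set $S=\{s\in[-\tau,\tau]:|p(s)|\ge\eta,\ |q(s)|\ge Y\}$ satisfies*

$$\eta^mY|S|\gtrsim n^{-8(m+2)/7}\,\tau\,|p(0)|^{m+1}|q(0)|.$$

*Proof.* Let $D$ be the supremum of $\eta^mY|S|/\tau$ over $\eta,Y>0$, and let $r=7/8$. For $j\ge0$, let $S_j$ be the part of $[-\tau,\tau]$ where $2^{-j-1}<|p|\le2^{-j}$. Then

$$|S_j\cap\{|q|\ge Y\}|\le\tau\min\big(2,\ 2^{m(j+1)}D/Y\big).$$

Integrating against $rY^{r-1}dY$ gives $\int_{S_j}|q|^r\lesssim\tau(2^{mj}D)^r$. Therefore

$$\int_{-\tau}^\tau|p^{m+1}q|^r\lesssim\tau D^r\sum_j2^{-jr}\lesssim\tau D^r.$$

Apply Lemma 4.3 to $p^{m+1}q$, whose order is at most $n^{m+2}$. □

### 4.3. A single channel

**PROPOSITION 4.5.** *There is $\gamma=O(1)n^2$, $\gamma\ge1$, such that for every channel the function $H(s)=e^{-sM}c^T(sI-A)^{-1}b$ satisfies $\|H\|_\infty\le\gamma$.*

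*Proof.* Write $h_\sigma(t)=e^{-\sigma t}h(t)$.

*Step 1. For $\sigma>0$, no nonzero continuous periodic $u$ satisfies $|u|\le|h_\sigma*u|$ on $\mathbf R$.*

Otherwise put $U=e^{\sigma t}u$ and $Y=h*U$. Then $Y$ is unbounded on $[0,\infty)$, and $U=\delta Y$ with $|\delta|\le1$. For $t\ge0$ and a suitable $x_0$,

$$Y(t)=c^Te^{tA}x_0+\int_{-M}^0h(t-s)U(s)\,ds+\int_0^th(t-s)\delta(s)Y(s)\,ds .$$

Consider this linear Volterra equation with the free term $c^Te^{(t-t_0)A}x\,1_{\{t\ge t_0\}}$ instead. By (3), its solution is at all times $c^T$ applied to a vector of norm at most $V(x)$. The function $h(t-s)$ is such a free term, with $x=b$ and $t_0=s+M$. By superposition $Y$ is bounded, a contradiction.

*Step 2. For $\operatorname{Re}s>0$,*

$$|H(s)|\le|s|/\operatorname{Re}s.\tag{4}$$

By Step 1 with $u=\cos\omega t$, the function $H$ takes no real value of modulus at least 1 in the right half-plane. Hence $F=\sqrt{(1+H)/(1-H)}$ maps this half-plane into itself and is real on the real axis. The Schwarz–Pick inequality at $s$ and $\bar s$ gives $|\arg F(s)|\le|\arg s|$. Consequently

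$$|H|=\frac{|F-F^{-1}|}{|F+F^{-1}|}\le\frac1{\cos\arg F}\le\frac{|s|}{\operatorname{Re}s}.$$

*Step 3. A local correction.* Fix $\sigma,\omega>0$ and put $\Gamma=|H(\sigma+i\omega)|$. The change of time $(A,b,M)\mapsto(A/\omega,b/\omega,\omega M)$ preserves Definition 4.1, so we may take $\omega=1$. Let $u^0$ be the unit sinusoid with $h_\sigma*u^0=\Gamma\sin t$. We shall cancel $u^0$ near the zeros of $\sin t$ by corrections that have no net effect on the state.

Put $\varepsilon=1/(32n)$, $J=[-2\varepsilon,2\varepsilon]$, and $J'=[-\frac12,\frac12]\setminus J$. For $\varphi(t)=f^Te^{-t(A-\sigma I)}b$, Lemma 4.3 with $\tau=1/4$ gives $\int_J\varphi^2\le\frac12\int_{-1/2}^{1/2}\varphi^2$. Thus

$$\|\varphi\|_{L_2(J)}\le\|\varphi\|_{L_2(J')}.\tag{5}$$

Let $\chi$ be a standard even mollifier supported in $[-\varepsilon,\varepsilon]$. Then $\chi*u^0=\beta u^0$ with $\beta\ge1/2$. Set $e_1=-u^0/\beta$ on $J$. By (5) and the Riesz representation theorem, $e_1$ extends to $J'$ so that it is orthogonal to all the functions $\varphi$ and $\|e_1\|_2\lesssim\varepsilon^{1/2}$. Set $e_1=0$ elsewhere, and put $e=\chi*e_1$.

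Then $e$ is supported in $[-1,1]$, $|e|\lesssim1$, and $e=-u^0$ on $[-\varepsilon,\varepsilon]$. The space of the functions $\varphi$ is translation invariant, so $e$ is also orthogonal to it. It follows that $h_\sigma*e$ vanishes outside $[M-1,M+1]$.

If $M\ge1$, then $|h|\le1$, and so $|h_\sigma*e|\lesssim1$. If $M<1$, we invert the Laplace transform on $\operatorname{Re}s=1$ and use (4) and Plancherel's identity:

$$|h_\sigma*e|\lesssim\int(1+|\nu|)\,|\hat\chi(1+i\nu)|\,|\hat e_1(1+i\nu)|\,d\nu\lesssim(\|\chi\|_2+\|\chi'\|_2)\|e_1\|_2\lesssim n .$$

*Step 4.* The periodic function $u=u^0+\sum_{k\in\mathbf Z}(-1)^ke(\cdot-k\pi)$ is nonzero, satisfies $|u|\lesssim1$, and vanishes within distance $\varepsilon$ of $\pi\mathbf Z$. At all other points,

$$|h_\sigma*u|\ge\Gamma\sin\varepsilon-O(1)n .$$

Step 1 therefore forces $\Gamma\lesssim n^2$. □

**LEMMA 4.6.** *Let $(b,c,M)$ be a channel, and let $|c^Te^{sA}x|\ge Y>0$ on a measurable set $S\subset[0,T]$. For any measurable choice of signs on $S$, there is a function $u$ supported in $S$, with these signs wherever it is nonzero, such that $\|u\|_1\ge Y|S|/(16\gamma)$ and both $u$ and $-u$ satisfy (3).*

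*Proof.* Let $\varsigma(s)$ be the prescribed signs. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. Picard iteration solves the Volterra equation

$$u=\frac Y{8\gamma}\,\varsigma\,1_S\,\psi\big(|h*u|/Y\big).$$

Wherever $u\neq0$ we have $|c^Te^{sA}x\pm h*u|\ge Y/2\ge|u|$, so $\pm u$ satisfy (3). By Proposition 4.5, $\|h*u\|_2^2\le Y^2|S|/64$. Hence $|h*u|\le Y/4$ on at least three quarters of $S$, and there $|u|=Y/(8\gamma)$. □

### 4.4. Merging two channels

The next statement is the main step. The first channel injects a signal with either sign, and the second channel reads it. Averaging over the sign removes the first injection and keeps the second.

**PROPOSITION 4.7.** *There is $\theta\in(0,1]$, $\theta\gtrsim n^{-12}$, with the following property. Let $(b_1,c_1,M_1)$ and $(b_2,c_2,M_2)$ be channels, and put $k(s)=c_2^Te^{sA}b_1$. Suppose that $t\ge2\tau>0$ and that $|k(s)|\le2|k(t)|$ for $|s-t|\le2\tau$. Then the matrices*

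$$e^{MA}\pm\theta\,\tau^2k(t)\;e^{\tau A}b_2\,c_1^Te^{\tau A},\qquad M=M_1+M_2+t+2\tau,$$

*are contractions.*

*Proof.* Take $x$ and $f$ in the unit balls of $V$ and of its dual norm. Put

$$y(s)=c_1^Te^{sA}x,\qquad\varphi(s)=f^Te^{(2\tau-s)A}b_2,\qquad\kappa=2|k(t)|.$$

We must prove that

$$1-f^Te^{MA}x\gtrsim n^{-12}\,\tau^2\kappa\,|y(\tau)\varphi(\tau)|,\tag{6}$$

and we may assume that the right-hand side is nonzero.

Apply Lemma 4.4, centered at $\tau$ and with $m=2$, to $k(t+\tau-s)/\kappa$ and $y(s)$. We get $\eta,Y>0$ and $S\subset[0,2\tau]$ with

$$\eta^2Y|S|\gtrsim n^{-32/7}\tau|y(\tau)|.\tag{7}$$

Apply Lemma 4.6 to the first channel, with $T=2\tau$ and the signs of $k(t+\tau-s)$. This gives a function $u$ with $\alpha:=\|u\|_1\ge Y|S|/(16\gamma)$. Use $\pm u$, and then let the nominal system run for time $t-2\tau$. We reach the states

$$x_\pm=e^{(t+M_1)A}x\pm v,\qquad v=\int_0^{2\tau}e^{(t-s)A}b_1u(s)\,ds,\qquad V(x_\pm)\le1 .$$

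The function

$$p(s)=c_2^Te^{sA}v=\int_0^{2\tau}k(t+s-s')u(s')\,ds'$$

has order at most $n$. It satisfies $|p|\le\kappa\alpha$ on $[0,2\tau]$ and $p(\tau)\ge\eta\kappa\alpha$. Apply Lemma 4.4, centered at $\tau$ and with $m=1$, to $p/(\kappa\alpha)$ and $\varphi$. We get a set $S'\subset[0,2\tau]$ on which $|p|\ge\eta'\kappa\alpha$ and $|\varphi|\ge\Phi$, where

$$\eta'\Phi|S'|\gtrsim n^{-24/7}\tau\,\eta^2|\varphi(\tau)|.\tag{8}$$

For each $s$, at least one of the numbers $|c_2^Te^{sA}x_\pm|$ is at least $|p(s)|$. So $S'$ splits into sets $S'_+$ and $S'_-$ with $|c_2^Te^{sA}x_\pm|\ge\eta'\kappa\alpha$ on $S'_\pm$. Apply Lemma 4.6 to the second channel, starting from $x_\pm$, with the signs of $\varphi$. Pairing the resulting states with $f$ gives

$$1\ge f^Te^{(2\tau+M_2)A}x_\pm+\frac{\Phi\,\eta'\kappa\alpha\,|S'_\pm|}{16\gamma}.$$

Average the two inequalities, and use (8) and (7):

$$1-f^Te^{MA}x\ge\frac{\kappa\alpha\,\eta'\Phi|S'|}{32\gamma}\gtrsim\frac{\tau^2\kappa\,|y(\tau)\varphi(\tau)|}{\gamma^2n^8}.$$

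This is (6). □

By Lemma 4.2, two channels as above *merge* into the channel

$$\Big(\frac{\theta\tau^2k(t)}{4M}\,e^{\tau A}b_2,\ \ e^{\tau A^T}c_1,\ \ M\Big).\tag{9}$$

### 4.5. Contracting a cycle

**PROPOSITION 4.8.** *There is $\Lambda=O(1)n^{12}$ such that, for every $r\ge1$ and all channels $(b_e,c_e,0)$, $e=1,\dots,r$, with indices taken modulo $r$,*

$$\prod_{e=1}^ra_e\le\Lambda^r,\qquad a_e=\max_{t\ge0}\,t\,|k_e(t)|,\quad k_e(t)=c_{e+1}^Te^{tA}b_e .$$

*Proof.* We may assume that all $a_e>0$. Let $t_e$ be a maximizer for *link* $e$, and number the cycle so that $t_r$ is the largest. We merge across the links $1,\dots,r-1$, from fast to slow, and in a balanced order among links of comparable speed.

*The order.* The *class* of link $e<r$ is $j_e=\lfloor\log_2t_e\rfloor$. Number the links of each class $1,2,\dots$ from left to right. Let $2^{\nu_e}$ be the largest power of 2 dividing the number of link $e$. Then $\sum_e\nu_e\le r-1$. Process the links in increasing lexicographic order of their *types* $(j_e,\nu_e)$, using

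$$\tau_e=2^{j_e-\nu_e}/32 .$$

Processing link $e$ joins two blocks of consecutive channels. Let $I_e$ be the set of links inside the new block. Two links of the same type are separated by a link of the same class with a larger $\nu$. Hence the blocks created by links of one type are disjoint. Moreover, $I_e$ contains fewer than $2^{\nu_e+1}$ links of class $j_e$, and none of a higher class.

*The merges are legitimate.* By (9), a block $\{i,\dots,i'\}$ is represented by a channel of the form

$$(\mu e^{pA}b_{i'},\ e^{qA^T}c_i,\ M).$$

When link $e$ is processed, the function $k(t)$ of Proposition 4.7 is a multiple of $k_e(t+p+q)$, with $p$ taken from the left block and $q$ from the right one. Each earlier type contributes at most once to each of $p$ and $q$. Thus

$$p,\,q\le\sum_{j\le j_e}\sum_{\nu\ge0}2^{j-\nu}/32\le t_e/8 .$$

Take $t=t_e-p-q\ge2\tau_e$. Since $t_e$ maximizes $t|k_e(t)|$, the hypothesis of Proposition 4.7 holds. By induction, the new delay satisfies $M_e\le2\sum_{e'\in I_e}t_{e'}$.

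*The total loss.* The new $|\mu|$ is the product of the two old ones and of $\theta a_e/W_e$, where $W_e=4M_et_e/\tau_e^2$. Put

$$R_e=2^{-j_e}\sum_{e'\in I_e,\ j_{e'}<j_e}t_{e'} .$$

Then

$$W_e\lesssim4^{\nu_e}(2^{\nu_e}+R_e)\le8^{\nu_e}\exp(2^{-\nu_e}R_e).$$

Blocks of one type are disjoint, so

$$\sum_e2^{-\nu_e}R_e\le\sum_{e'}t_{e'}\sum_{j>j_{e'}}\sum_{\nu\ge0}2^{-j-\nu}\le4(r-1).$$

Hence $\prod_eW_e\le O(1)^{r-1}$. The final channel therefore has

$$|\mu|\ge(\theta/O(1))^{r-1}\prod_{e<r}a_e .$$

*The last link.* The final channel has $g(t)=\mu k_r(t+p+q)$, with $p,q\le t_r/8$. Apply Proposition 4.7 to two copies of it, with $t=t_r-p-q$ and $\tau=t_r/32$. The first assertion of Lemma 4.2, at time $t-2\tau$, gives $\theta\tau^2g(t)^2\le1$. That is, $|\mu|a_r\le32\,\theta^{-1/2}$. Combining the two bounds on $|\mu|$ proves the claim. □

### 4.6. Proof of Theorem 3.1

To remove the dependence on large $L$, we use sensitivities in the sense of [9]. Put

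$$\sigma_\ell=\max_W\frac{|\operatorname{tr}(W\,dA_\ell)|}{\sum_i|\operatorname{tr}(W\,dA_i)|}\in(0,1],$$

where the maximum is over matrices $W$ with nonzero denominator. The vectors $(\operatorname{tr}(W\,dA_\ell))_\ell$ form a subspace of $(\mathbf R^L,\|\cdot\|_1)$ of dimension at most $n^2$. An Auerbach basis $v^1,v^2,\dots$ of this subspace gives $\sigma_\ell\le\sum_i|v^i_\ell|$. Therefore

$$\sum_\ell\sigma_\ell\le\min(L,n^2).$$

Comparing support functions shows that $A\pm dA_\ell/\sigma_\ell$ are instances of level 1. So each $(\sigma_\ell^{-1/2}b_\ell,\sigma_\ell^{-1/2}c_\ell,0)$ is a channel.

Give the arc $j\to i$ the weight

$$\Lambda^{-1}(\sigma_i\sigma_j)^{-1/2}\max_{t\ge0}\,t\,|c_i^Te^{tA}b_j| .$$

By Proposition 4.8, the product of the weights along any cycle is at most 1. Let $m_i$ be the largest product along a walk ending at $i$, the empty walk included. Then $1\le m_i<\infty$ and

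$$\frac{m_j}{m_i}\,|c_i^Te^{tA}b_j|\le\frac{\Lambda\sqrt{\sigma_i\sigma_j}}t .$$

For $D=\operatorname{Diag}(1/m_i)$, the impulse response of $DGD^{-1}$ thus has spectral norm at most $\Lambda\min(L,n^2)/t$. By F.3 and F.1,

$$\hat\rho\ge\big(2\pi n\Lambda\min(L,n^2)\big)^{-1}.$$

Any level below $\rho^*$ can be rescaled to 1, so the theorem follows. □

### 4.7. Proof of Corollary 3.4

Let $\rho=1$. Only $BB^T$ and $C^TC$ matter, so we may take $B$ and $C$ to be $n\times n$. Adjoin the basic perturbations $Be_je_i^TC/(2n)$, where the $e_i$ are the coordinate vectors. At level 1 they close the loop by $u=\Delta(t)y$ with $\|\Delta\|\le1/2$. By the small-gain theorem, the enlarged system is stable at level 1.

Consider $\dot x=Ax+\sum_\ell b_\ell v_\ell+Bu$ with $u_j=\sum_iv_{ij}/(2n)$. Theorem 3.1 and F.1 give positive weights and $P=O(1)n^{15}$ such that, in every sinusoidal steady state,

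$$\sum_\ell\lambda_\ell|c_\ell^Tx|^2+\sum_{i,j}\lambda_{ij}|y_i|^2\le P^2\Big(\sum_\ell\lambda_\ell|v_\ell|^2+\sum_{i,j}\lambda_{ij}|v_{ij}|^2\Big).$$

(An adjoined perturbation that vanishes receives a sufficiently small or sufficiently large weight.)

Normalize so that $\max_j\min_i\lambda_{ij}=1$. Then each row of $(\lambda_{ij})$ has an entry at least 1, and each column has an entry at most 1. Hence the transfer matrix from $(u,\sqrt{\lambda_\ell}\,v_\ell)$ to $(y,\sqrt{\lambda_\ell}\,c_\ell^Tx)$ has norm at most $P'=2nP$. Its block from $u$ to $y$ has norm at most 1.

Scale its other rows and columns by $\sqrt{2r}=\epsilon/(4P')$. The norm becomes less than $1+\epsilon$. The bounded real lemma now gives the required inequality, with

$$X_\ell=2\lambda_\ell c_\ell c_\ell^T+(2\lambda_\ell)^{-1}Zb_\ell b_\ell^TZ. \qquad\square$$

## 5. Examples with a large gap

The examples are assembled from systems whose average gain is kept below 1 by a maximum principle, although their sensitivity to small perturbations is large. A quadratic certificate must pay for this sensitivity.

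### 5.1. Cells

Consider uncertain systems with a scalar input $w$ and a scalar output $z$:

$$\begin{aligned}\dot x&=Ax+Bw+\sum_jb_jv_j,&\qquad z&=Cx+\sum_jf_jv_j,\\ y_j&=c_j^Tx+d_jw,& v_j&=\delta_j(t)y_j,\quad|\delta_j|\le1 .\end{aligned}\tag{10}$$

We call (10) a *cell* if it is stable for $w=0$ and there are $\kappa<1$ and $K$ such that

$$\Big|\int_s^tz\Big|\le\kappa(t-s)+K,\qquad0\le s\le t,\tag{11}$$

on all trajectories with $w\equiv1$ and $x(0)=0$. It is an *interval cell* if, in addition, $d_j=f_j=0$ and the $b_jc_j^T$ are distinct single-entry matrices. Transfer functions below are nominal: the $v_j$ are regarded as free inputs.

We use two standard tools. The first is *averaging*. If the coefficient matrices of two linear systems are bounded and their difference has a uniformly small primitive, then the solutions are close on bounded time intervals. This follows from integration by parts and Gronwall's inequality. A constant $w$ and the integral of $z$ may be included among the states.

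The second is a finite-horizon test. Suppose that a family of systems with state $X$ satisfies, for constant $w$ and every fixed $T>0$,

$$\begin{aligned}|X(T)|&\le Ke^{-\lambda T}|X(0)|+K|w|+o(1)\,(|X(0)|+|w|),\\ \Big|\int_0^Tz\Big|&\le\kappa T|w|+(K+o(1))\,(|X(0)|+|w|).\end{aligned}\tag{12}$$

Here $K,\lambda>0$ and $\kappa<1$ are fixed, and $o(1)\to0$ along the family, uniformly in $\delta$. Then all systems far enough along the family are cells. To see this, fix a large $T$, make the $o(1)$ terms small, and iterate over consecutive intervals of length $T$. Conversely, every cell satisfies (12) without the $o(1)$ terms.

The next lemma is an instance of averaging for singularly perturbed control systems (cf. [7]).

**LEMMA 5.1.** *In a cell, replace each relation $v_j=\delta_jy_j$ by an interval cell with input $y_j$ and output $v_j$, run at speed $1/\varepsilon$. For all small $\varepsilon$, the result is an interval cell.*

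*Proof.* Suppress $j$, and write the inserted cell as $\varepsilon\dot\xi=F(t)\xi+B'y$, $v=C'\xi$. Let $\xi^*$ be its trajectory for $y\equiv1$ and $\xi^*(0)=0$. It is bounded uniformly in $\varepsilon$. The difference $\zeta=\xi-\xi^*y$ satisfies $\varepsilon\dot\zeta=F\zeta-\varepsilon\xi^*\dot y$. Hence

$$|\zeta(t)|\le Ke^{-\lambda t/\varepsilon}|\zeta(0)|+K\varepsilon\sup_{[0,t]}|\dot y| .$$

For constant $w$ we have $|\dot y|\le K(|x|+|\zeta|+|w|)$. Gronwall's inequality then shows that, for fixed $T$, both $\int_0^T|\zeta|$ and $|\zeta(T)|$ are $o(1)(|X(0)|+|w|)$, where $X=(x,\xi)$.

Now $v=k(t)y+C'\zeta$ with $k=C'\xi^*$. Let $\bar\delta$ be the average of $k$ over consecutive intervals of length $\sqrt\varepsilon$. By (11), $|\bar\delta|\le\kappa+K\sqrt\varepsilon\le1$, and the primitive of $k-\bar\delta$ tends to zero uniformly. By averaging, $x$ and $\int z$ are close to those of the outer cell with parameters $\bar\delta$. Since $\xi=\xi^*y+\zeta$, this gives (12). The only uncertain entries are those of the inserted cells. □

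### 5.2. Adding parameters

Let $m=2l-1$. With $x_0=-w$ and $x_{2l}=w$, consider

$$\dot x_j=x_{j+1}-2x_j+x_{j-1}+v_j,\qquad y_j=\tfrac12(x_{j+1}-x_{j-1})\quad(1\le j\le m),\qquad z=\tfrac12x_l .$$

For $v_j=\delta_jy_j$, this is the backward equation of a random walk with rates $1\pm\delta_j/2$. Its matrix has nonnegative off-diagonal entries and maps the positive vector $(1-4^{-j})_j$ to a strictly negative one, uniformly in $\delta$. So the system is stable. For $w=1$ and $x(0)=0$, the maximum principle gives $|x_j|\le1$. Thus it is a cell.

Using Lemma 5.1, replace each $\delta_j$ by the interval cell

$$\dot\xi_1=-\xi_1+y_j,\qquad\dot\xi_2=-\xi_2+\delta\,\xi_1,\qquad v_j=\xi_2/2 .$$

We call the result a *leaf*. It has $3m$ states and $m$ uncertain entries. At frequency zero, the gain from $w$ to the signal read by entry $j$ is $\alpha_j=1/l$. The gain from the signal injected by entry $j$ to $z$ is $\beta_j=\min(j,2l-j)/8$. Therefore

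$$\sum_j\alpha_j\beta_j=l/8\ge m/16.\tag{13}$$

### 5.3. Multiplying parameters

On the circle, we use normalized measure and normalized convolution. The Fejér–Korovkin kernel $P_0$ is an even, nonnegative trigonometric polynomial of degree $N$, with mean 1 and first Fourier coefficient $\cos\frac\pi{N+2}$. Put $P=(1-N^{-2})P_0+N^{-2}$ and $a=1/N$, and define

$$Sf=\frac{f(\cdot+a)+f(\cdot-a)}2,\qquad Qf=\frac{f(\cdot+a)-f(\cdot-a)}2,\qquad\mathcal Lf=P*Sf-f .$$

Then $\mathcal Le^{\pm i\phi}=-d\,e^{\pm i\phi}$, where $0<d=1-\hat P(1)\cos a\lesssim N^{-2}$.

The next system has $4N$ states, forming two real trigonometric polynomials $p,q$ of degree at most $N$ and mean zero. Primes denote derivatives in the angle $\phi$.

$$\begin{aligned}\dot p&=\omega p'+\mathcal Lp-v_1\,QP,&\quad y_1&=w+p(0),\\ \dot q&=\omega q'+\mathcal Lq+v_2\,(P-1)+\cos*\,p,& y_2&=(Qq)(0),\qquad z=v_2/2 .\end{aligned}\tag{14}$$

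**LEMMA 5.2.** *For large $\omega$, system (14) is a cell, and its transfer function from $v_1$ to $y_2$ has modulus $\gtrsim N^2$ at $s=i\omega$.*

*Proof.* Pass to $\bar p(\phi)=p(\phi-\omega t)$ and $\bar q(\phi)=q(\phi-\omega t)$. This change is an isometry, and the new coefficients are bounded independently of $\omega$. On each period of length $2\pi/\omega$, regard $\delta_j(t)$ as a function of $\phi=\omega t$, and average the coefficients over the period. In terms of $\mu=w+\bar p$ and $\psi=\bar q+2\int_0^tz$, the averaged system is

$$\dot\mu=P*\big(S\mu-Q(\delta_1\mu)\big)-\mu,\qquad\dot\psi=P*\big(S\psi+\delta_2Q\psi\big)-\psi+\cos*\,\mu .$$

The map $\mu\mapsto S\mu-Q(\delta_1\mu)$ preserves positivity and the mean. The map $\psi\mapsto S\psi+\delta_2Q\psi$ preserves positivity and constants. Since $P\ge N^{-2}$, convolution with $P$ contracts by the factor $1-N^{-2}$ both the oscillation of a function and the $L_1$ norm of a function of mean zero. Hence $\bar p$ and $\bar q$ decay exponentially when $w=0$.

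For $w=1$ and zero initial state, $\mu$ stays nonnegative with mean 1. So $|\cos*\,\mu|\le1$. It follows that $\max\psi$ rises, and $\min\psi$ falls, at speed at most 1, and that the oscillation of $\psi$ is at most $2N^2$. The mean of $\psi$ is $2\int_0^tz$, so (11) holds for the averaged system with $\kappa=1/2$. Averaging gives (12) as $\omega\to\infty$.

Finally, the transfer function in question is

$$\tfrac12\hat P(1)\sin^2a\,\big[(s-i\omega+d)^{-2}+(s+i\omega+d)^{-2}\big].$$

At $s=i\omega$ it tends to $\hat P(1)\sin^2a/(2d^2)\gtrsim N^2$. □

Setting $w=0$ and $p=0$ in (14) leaves the *root* system

$$\dot q=\omega q'+\mathcal Lq+v\,(P-1),\qquad y=(Qq)(0).\tag{15}$$

For large $\omega$ it is stable at level 1, so it is a cell with trivial input and output. As $\omega\to\infty$, the modulus of its transfer function at $i\omega$ tends to $\hat P(1)\sin a/d\gtrsim N$.

### 5.4. Proof of Theorem 3.2

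Let $\mathcal C_1$ be a leaf. Obtain $\mathcal C_{i+1}$ from (14) by substituting $\mathcal C_i$ for $\delta_1$ and a new leaf, numbered $i+1$, for $\delta_2$. Finally, substitute $\mathcal C_k$ into (15). By Lemma 5.1 we get an interval matrix that is stable at level 1. It has $km$ uncertain entries and $3mk+4N(k-1)+2N$ states.

We examine the blocks of $G$ from leaf $i$ to leaf $i+1$, with indices modulo $k$. The nominal transfer function from $w$ to $z$ is zero for every leaf and every $\mathcal C_i$. So each of these blocks comes from a single signal path:

- For $i<k$, the path runs from leaf $i$ to the output of $\mathcal C_i$, then from $v_1$ to $y_2$ in (14), and then into leaf $i+1$.
- For $i=k$, it runs from leaf $k$ to the output of $\mathcal C_k$, through (15), through the unit gains from $w$ to $y_1$, and then into leaf 1.

Evaluate each block at the resonance frequency of the copy of (14) or (15) on its path. If each $\varepsilon$ is small enough, the two leaves involved operate at a frequency arbitrarily close to zero on their own time scales. The block then equals $g_i\,\alpha^{i+1}(\beta^i)^T$, where

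$$|\alpha^i_j|\ge\alpha_j/2,\qquad|\beta^i_j|\ge\beta_j/2,\qquad|g_i|\gtrsim N^2\ \ (i<k),\qquad|g_k|\gtrsim N .$$

Suppose that (2) is solvable at level $\rho$. Take $D$ from F.1, with diagonal blocks $D_i$. Every block of $DGD^{-1}$ has norm less than $1/\rho$. Multiply these $k$ inequalities, and apply the Cauchy–Schwarz inequality and (13):

$$\rho^{-k}\ge\prod_i|g_i|\,\|D_i\alpha^i\|_2\,\|D_i^{-1}\beta^i\|_2\ge\prod_i\Big(|g_i|\sum_j|\alpha^i_j\beta^i_j|\Big)\ge\Big(\frac m{O(1)}\Big)^kN^{2k-1}.$$

Together with F.2, this proves the theorem. □

### 5.5. Proof of Theorem 3.3

Let $J$ be the rotation of $\mathbf R^2$ by $\pi/2$, and put $A_0=-I+\omega J$, $b=3e_2$, $c=e_1$. Consider $\dot x=(A_0+\delta bc^T)x$ with $|\delta|\le1$. The polar angle $\phi$ of $x$ satisfies $|\dot\phi-\omega|\le3$, and

$$\frac d{dt}\log|x|\le-1+3|\sin\phi\cos\phi| .$$

The mean of $|\sin\phi\cos\phi|$ is $1/\pi<1/3$, so this system is stable for large $\omega$. Also $|c^T(i\omega I-A_0)^{-1}b|\to3/2$. Fix $\omega$ so that stability holds and this modulus exceeds $4/3$. The example is

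$$\dot x=A_0x+\tfrac32b\,\xi_2,\qquad\varepsilon\dot\xi=(-I+\delta J)\xi+e_1y,\qquad y=c^Tx .$$

Consider the $\xi$-system with $\varepsilon=1$. Its transition matrices have norm $e^{-(t-s)}$, whatever the size of $\delta$. For $y\equiv1$ and $\xi(0)=0$, we have $|\xi|\le1$ and

$$\tfrac12\tfrac d{dt}|\xi|^2=\xi_1-|\xi|^2\le\tfrac14-\xi_2^2\le\tfrac12-|\xi_2| .$$

Thus the output $\frac32\xi_2$ satisfies (11) with $\kappa=3/4$, and all constants are independent of the level. The proof of Lemma 5.1 uses only these constants. So one small $\varepsilon$ gives stability at every level, and $\rho^*=\infty$.

Suppose that $\rho_q=\infty$. A limit of normalized certificates is a nonzero $Z\succeq0$ with $A^TZ+ZA\preceq0$ and $dA_1^TZ+Z\,dA_1=0$. The last equation forces $Z=\operatorname{Diag}(Z_0,pI)$. Hence

$$x^TZ_0\big(A_0x+\tfrac32b\,\xi_2\big)+\frac p\varepsilon\big(\xi_1y-|\xi|^2\big)\le0\qquad\text{for all }x,\xi .$$

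The choice $\xi=(y/2,0)$ excludes $Z_0=0$. The choices $\xi=(y/2,\pm y/2)$ give

$$-(A_0^TZ_0+Z_0A_0)\succeq\pm\tfrac34(Z_0bc^T+cb^TZ_0).$$

The kernel of $Z_0$ is then invariant under $A_0$, which has no real eigenvectors. So $Z_0\succ0$. By F.1, for some $\lambda>0$,

$$A_0^TZ_0+Z_0A_0+\tfrac34\big(\lambda cc^T+\lambda^{-1}Z_0bb^TZ_0\big)\preceq0 .$$

Evaluating this Hermitian form at $(i\omega I-A_0)^{-1}b$ gives $|c^T(i\omega I-A_0)^{-1}b|\le4/3$, a contradiction. □

## 6. Conclusions

For rank-one box uncertainty, the matrix cube program approximates the true time-varying stability margin within a factor polynomial in the number of states. In the worst case, nearly all of the loss comes from requiring a quadratic certificate. That step can cost a factor of order $(n/\log n)^3$, while the semidefinite relaxation costs at most $\pi/2$. For rank two, no bound in terms of the dimension exists.

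The worst-case exponent for interval matrices lies between 3 and 15, and we have not determined it. Our results do not cover the margin under time-invariant perturbations, or supply functions other than that of Corollary 3.4.
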